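# Exact Convexity of Probabilistic Constraints with Dependent Poisson, Binomial and Geometric Random Variables at High Probability Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint probabilistic constraints whose right hand sides are arbitrary partial sums of $n$ independent, integer valued, logconcave random variables. We prove that on the lattice points of an explicit orthant the joint c.d.f. coincides with a concave function. Nothing is assumed about the 0–1 matrix that defines the sums. For Poisson, binomial and geometric variables with any parameters, and sums of at most $s$ terms, the feasible lattice points are therefore exactly the lattice points of a convex set whenever $1-p<(144\,n\ln 6n)^{-s}$. Examples show that a restriction on $1-p$ exponential in $s$ is unavoidable. For power networks that are trees, we prove that the reliability has a logconcave extension in the capacities at every probability level.

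**Keywords:** Stochastic programming, probabilistic constraints, multivariate Poisson distribution, $p$ level efficient points, concave extension, network reliability.

**AMS subject classification:** 90C15, 90C25, 60E15

## 1 Introduction

Our subject is the problem

$$\begin{array}{rl}\min & c^Tx\\ \text{subject to} & \mathbf P(Tx\ge \xi)\ge p\\ & x\in\mathcal D,\end{array}\tag{1}$$

where $\mathcal D$ is a convex polyhedron, $0<p<1$ and

$$\xi=AX.\tag{2}$$

Here $A$ is an $m\times n$ matrix with 0–1 entries and $X_1,\dots,X_n$ are independent integer valued random variables. The multivariate Poisson distribution has this form. So do the right hand sides of the feasibility inequalities of a network with independent integer demands [14]. We write $F(y)=\mathbf P(\xi\le y)$.

If $\xi$ has a logconcave density, Prékopa's theorem makes (1) a convex problem [12]. We seek the corresponding statement for (2), in the following sense.

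**Definition 1.1.** *A function on a set of lattice points has a concave (logconcave) extension if it is the restriction of a concave (logconcave) function of real variables. An integer valued random variable is logconcave if its probability function $w$ is supported on an interval and $w(t)^2\ge w(t-1)w(t+1)$ for all $t$.*

Prékopa (1990) introduced the $p$ level efficient points (PLEP's), the minimal lattice points with $F(y)\ge p$. Prékopa, Vizvári and Badics (1998) relaxed (1) by taking their convex hull. Dentcheva, Prékopa and Ruszczyński (2000) related the exactness of this relaxation at lattice points to generalized concavity of $F$, which is available for independent logconcave components. Liu and Prékopa (2005) used logconcave extensions of the univariate Poisson, binomial and geometric c.d.f's. For the dependent vector (2) they replaced $F$ by a lower bound, the product of its marginals.

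Results for dependent lattice distributions have required special matrices. Barvinok (2007) proved approximate logconcavity for contingency tables and flows. Leake and Mohammadi Yekta (2026) proved that lattice point counts of unimodular systems are logconcave along lines, a weaker property than having a logconcave extension. For a general 0–1 matrix even this fails for $F$, already with three variables (Section 5.1).

We show that a high probability level can take the place of unimodularity. Theorem 3.1 gives a concave extension of $F$ on an explicit orthant, for every 0–1 matrix and all logconcave $X_k$. Its continuous antecedents are the concavity of the normal c.d.f. at large arguments, due to Prékopa (2001), and the convexity at high probability levels studied by Henrion and Strugarek (2008). We know of no earlier theorem of this kind for (2).

Section 2 treats a special class of distributions, and Section 3 reduces logconcave variables to that class. There we also derive a probability threshold that does not depend on the parameters, and show that it must be exponentially close to 1. Section 4 removes the restriction on $p$ for tree networks. Section 5 contains numerical examples.

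## 2 The case of regular random variables

**Definition 2.1.** *Let $0<\delta\le 1/3$. A random variable with values in $\mathbf Z_+$ and c.d.f. $W$ is $\delta$-regular if the sequence $U=W^{1/\delta}$ is concave on $\mathbf Z_+$ and $U(0)\ge 1/2$.*

Then $W=U^\delta$ is concave and $W(0)>1/2$, so the probability function is nonincreasing. The constant 0 is $\delta$-regular.

### 2.1 Two lemmas

Let $w$ be a nonincreasing probability function on $\mathbf Z_+$ with c.d.f. $W$, and put $W(-1)=0$. For $b,b'\in\mathbf Z_+$ and $V$ uniform on $(0,1)$, define

$$Z=\#\{i\ge0: W(i)<VW(b)\},\qquad Z'=\#\{i\ge0: W(i)<VW(b')\}.\tag{3}$$

These variables have the distribution $w$ conditioned on $[0,b]$ and on $[0,b']$, respectively. The first lemma bounds their difference separately on each atom of $Z$. It allows us to avoid rounding fractional vectors, the step that would call for unimodularity.

**Lemma 2.1.** *Let $\kappa=W(b)/W(b')$. For $0\le t\le b$,*

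$$E\left[(Z-Z')\mathbf 1_{\{Z=t\}}\right]\le \mathbf P(Z<t)\,(\kappa-1).\tag{4}$$

*Proof.* For $t=0$ the left side is nonpositive and the right side is 0. If $w(t)=0$, the left side is 0, while $W(b)=1$ and so $\kappa\ge1$. Assume $t\ge1$ and $w(t)>0$.

Put $\pi_i=W(i-1)/W(b)$ for $i\ge0$. The gaps $\pi_{i+1}-\pi_i$ are nonincreasing, and $Z=t$ exactly when $\pi_t<V\le\pi_{t+1}$. For $z$ between 1 and $\kappa$ let

$$\Gamma(z)=\int_{\pi_t}^{\pi_{t+1}}\#\{i\ge1: z\pi_i<v\}\,dv .$$

This function is continuous and piecewise linear. The left side of (4) equals

$$\Gamma(1)-\Gamma(\kappa)=\int_1^\kappa S(z)\,dz,$$

where $S(z)$ is the sum of those $\pi_i$ that lie in $I_z=(\pi_t/z,\ \pi_{t+1}/z)$.

If $z>1$, then $I_z$ lies below $\pi_{t+1}$ and is shorter than every gap there. It contains at most one $\pi_i$, and that one has $i\le t$. Hence $S(z)\le\pi_t$.

If $\kappa\le z<1$, then $I_z$ lies between $\pi_t$ and $1/\kappa=\pi_{b'+1}$ and is longer than every gap there. It contains some $\pi_i>\pi_t$. Hence $S(z)\ge\pi_t$.

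In both cases $\int_1^\kappa S(z)\,dz\le\pi_t(\kappa-1)$, which is (4). □

**Lemma 2.2.** *Let $\delta>0$, $\Delta_0\ge0$, $\Delta_0+\delta\le1/3$ and $0\le\Lambda\le1-(1-\Delta_0)2^{-\Delta_0}$. For $z\ge1/2$,*

$$3\delta(z^{1/3}-1)+\Lambda(z^{-\delta}-1)\le(1-\Lambda)\,\delta\,(z-1).\tag{5}$$

*Proof.* The right side is the tangent to the left side at $z=1$. The second derivative of the left side is

$$\delta z^{-\delta-2}\left[\Lambda(1+\delta)-\tfrac23z^{1/3+\delta}\right].$$

It is nonpositive for $z\ge1/2$ if $\Lambda\nu\le\tau$, where $\nu=(1+\delta)2^\delta$ and $\tau=\frac23\,2^{-1/3}>\frac12$. Now

$$(1-\Delta_0)2^{-\Delta_0}\ge\left(\tfrac23+\delta\right)2^{\delta-1/3}\ge\tau\nu .$$

Thus $\Lambda\nu\le\nu(1-\tau\nu)\le1/(4\tau)<\tau$. □

### 2.2 A supporting inequality for the joint c.d.f.

For $0<\beta\le1$ and $x>0$ let $\varphi_\beta(x)=\beta(x^{1/\beta}-1)$. This function is convex, and

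$$\varphi_\beta(x)\ge x-1,\qquad \varphi_{\alpha+\beta}(xx')\le\varphi_\alpha(x)+\varphi_\beta(x')\quad(\alpha+\beta\le 1).\tag{6}$$

The second relation is the weighted inequality of arithmetic and geometric means. Adding exponents in this way is familiar from the continuous theory [2].

**Theorem 2.1.** *Let the independent variables $X_k$ be $\delta_k$-regular, with $\Delta=\sum_k\delta_k\le1/3$. Let $A$ be a 0–1 matrix without zero columns. For each $y\in\mathbf Z^m_+$ there is $g\in\mathbf R^m_+$ with $\sum_jg_j\le\Delta$ such that*

$$\varphi_{3\Delta}\left(\frac{F(y')}{F(y)}\right)\le g^T(y'-y)\qquad\text{for all } y'\in\mathbf Z^m_+.\tag{7}$$

*Proof.* We use induction on $n$. Let $a$ be the last column of $A$, and let $\delta$, $W$, $U$ belong to $X_n$. Put

$$d=y'-y,\qquad b=\min_{j:\,a_j=1}y_j,\qquad b'=\min_{j:\,a_j=1}y'_j,\qquad z=\frac{U(b')}{U(b)}\ge\frac12 .$$

Let $j_0$ attain the minimum defining $b$, and let $\theta=U(b+1)/U(b)-1$, so that $0\le\theta\le1$. Concavity of $U$ gives

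$$z-1\le\theta(b'-b)\le\theta d_{j_0}.\tag{8}$$

For $n=1$ we have $F(y')/F(y)=z^\delta$. Then (5) with $\Lambda=0$ and (8) give (7) with $g=\delta\theta e_{j_0}$.

Let $n>1$. Let $F_0$ be the c.d.f. obtained by deleting $X_n$, and let $\Delta_0=\Delta-\delta$. The function $F_0$ vanishes outside the nonnegative orthant and is at least $2^{-\Delta_0}$ on it. Put $f(t)=F_0(y-ta)$. With $Z,Z'$ from (3),

$$F(y)=W(b)\,h,\quad F(y')=W(b')\,h',\quad\text{where } h=Ef(Z),\ \ h'=EF_0(y'-Z'a).$$

For $0\le t\le b$ let $g^{(t)}$ be the vector supplied by the induction hypothesis at $y-ta$. Put $\sigma_t=a^Tg^{(t)}\in[0,\Delta_0]$ and

$$\bar g=\frac1hE\left[f(Z)g^{(Z)}\right],\qquad \Lambda=\frac1h\sum_{t=0}^bf(t)\,\sigma_t\,\mathbf P(Z<t).$$

Neither $\bar g$ nor $\Lambda$ depends on $y'$. Jensen's inequality, the induction hypothesis and Lemma 2.1 with $\kappa=z^{-\delta}$ give, in turn,

$$\begin{aligned}\varphi_{3\Delta_0}\left(\frac{h'}h\right)&\le\frac1hE\left[f(Z)\,\varphi_{3\Delta_0}\left(\frac{F_0(y'-Z'a)}{f(Z)}\right)\right]\\&\le\frac1hE\left[f(Z)\left(d^Tg^{(Z)}+\sigma_Z(Z-Z')\right)\right]\\&\le\bar g^Td+\Lambda(z^{-\delta}-1).\end{aligned}\tag{9}$$

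Next we bound $\Lambda$. For $t<b$, apply the induction hypothesis to the points $y-ta$ and $y-(t+1)a$. With the first relation in (6) this gives $f(t)\sigma_t\le f(t)-f(t+1)$. Therefore

$$\Lambda h\le\sum_{t<b}\bigl(f(t)-f(t+1)\bigr)\mathbf P(Z\le t)+\Delta_0f(b)=h-(1-\Delta_0)f(b).$$

Since $f(b)\ge2^{-\Delta_0}$ and $h\le1$, the number $\Lambda$ satisfies the assumption of Lemma 2.2.

Finally, $F(y')/F(y)=z^\delta h'/h$. By (6), (9), (5) and (8),

$$\begin{aligned}\varphi_{3\Delta}\left(\frac{F(y')}{F(y)}\right)&\le\bar g^Td+3\delta(z^{1/3}-1)+\Lambda(z^{-\delta}-1)\\&\le\bar g^Td+(1-\Lambda)\delta\theta\,d_{j_0}.\end{aligned}$$

The vector $g=\bar g+(1-\Lambda)\delta\theta e_{j_0}$ is nonnegative, does not depend on $y'$, and has component sum at most $\Delta_0+\delta$. □

## 3 Concavity of the joint distribution function of partial sums

### 3.1 Logconcave random variables

Let $X$ be logconcave with probability function $w$. For integers $\mu\le q$ with $w(\mu)>0$, define

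$$\varepsilon(X;\mu,q)=\frac{\mathbf P(X>q)+(q-\mu)\,w(q+1)}{\mathbf P(X\ge\mu)}.\tag{10}$$

This quantity tends to 0 as $q\to\infty$.

**Lemma 3.1.** *If $\varepsilon(X;\mu,q)\le\delta/2$ and $0<\delta\le1/3$, then the distribution of $X$ is a mixture of $\delta$-regular distributions, each translated by an integer not exceeding $q$.*

*Proof.* Values below $\mu$ contribute translates of the constant 0. We may therefore condition on $X\ge\mu$ and take $\mu=0$. With $G$ denoting the c.d.f., the assumption becomes

$$1-G(q)+q\,w(q+1)\le\delta/2.\tag{11}$$

Put $N=1/\delta$ and $\Phi=G^N$. Call $t\ge0$ *good* if $(t+1)w(t+1)\le\delta G(t)$. By (11), $(q+1)w(q+1)\le\delta/2$ and $G(q)\ge1/2$, so $q$ is good.

We claim that if $t$ is good, then $t+1$ is good and

$$\Phi(t+2)-\Phi(t+1)\le\Phi(t+1)-\Phi(t).\tag{12}$$

This is clear if $w(t+1)=0$. Otherwise put $L=t+1$ and $\rho=w(L+1)/w(L)$. Logconcavity gives $w(i)\rho^{L-i}\le w(L)$ for $0\le i<L$. Hence

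$$\min(1,\rho)^L\,G(t)\le Lw(L)\le G(t)/3,$$

and so $\rho\le e^{-1/L}$. It follows that $(L+1)w(L+1)\le Lw(L)$, so $t+1$ is good. Moreover,

$$\Phi(t+1)-\Phi(t)=Nw(t+1)\int_0^1\bigl(G(t)+uw(t+1)\bigr)^{N-1}du .$$

When $t$ is replaced by $t+1$, the expression in parentheses grows by at most $w(L)\le\delta G(t)/L$. The right side is thus multiplied by at most $\rho(1+\delta/L)^N\le\rho e^{1/L}\le1$. This proves the claim.

Let $\gamma=\Phi(q+1)-\Phi(q)$, and define

$$U(t)=\Phi(t)\quad(t\ge q),\qquad U(t)=\Phi(q)-(q-t)\gamma\quad(0\le t\le q).$$

By the claim, $U$ is concave. Since $\gamma\le Nw(q+1)$, (11) gives

$$U(0)\ge1-N(1-G(q))-Nq\,w(q+1)\ge1/2 .$$

In particular $\gamma\le1/2\le U(0)$.

We show that $\Phi/U$ is nondecreasing. For $t<q$ this means $\Phi(t+1)/\Phi(t)\ge1+\gamma/U(t)$. If $t$ is good, then $\Phi$ is concave from $t$ on. Hence $\Phi(t)\le U(t)$ and $\Phi(t+1)-\Phi(t)\ge\gamma$, which suffices. If $t$ is not good, then

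$$\frac{\Phi(t+1)}{\Phi(t)}\ge1+\frac{Nw(t+1)}{G(t)}>1+\frac1{t+1}\ge1+\frac\gamma{U(t)},$$

because $U(t)=U(0)+t\gamma\ge(t+1)\gamma$.

Thus $G$ is the product of the c.d.f's $(\Phi/U)^\delta$ and $U^\delta$, and the first of these equals 1 at $q$. So $X$ is distributed as $\max(O,Y)$, where $O\le q$, the variable $Y$ has c.d.f. $U^\delta$, and the two are independent. Given $O=o$, the variable $\max(o,Y)-o$ has c.d.f. $U(o+\cdot)^\delta$ and is $\delta$-regular. □

We can now prove the main theorem.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be independent logconcave integer valued random variables. Suppose that $\mu,q\in\mathbf Z^n$ satisfy $\mu\le q$, $\mathbf P(X=\mu)>0$ and*

$$\sum_{k=1}^n\varepsilon(X_k;\mu_k,q_k)\le\frac16.\tag{13}$$

*Then for every 0–1 matrix $A$ there is a finite, concave, nondecreasing function $\hat F$ on $\mathbf R^m$ such that*

$$\hat F(y)=\mathbf P(AX\le y)\qquad\text{for all } y\in\mathbf Z^m \text{ with } y\ge Aq.$$

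*Proof.* Delete the zero columns of $A$, and put $\delta_k=2\varepsilon(X_k;\mu_k,q_k)$. By Lemma 3.1 we may write $X=O+X'$, where $O\le q$ and, given $O$, the $X'_k$ are independent and $\delta_k$-regular. If $\delta_k=0$, then $X_k\le q_k$; we take $O_k=X_k$ and omit $X'_k$.

Let $F_O$ be the conditional c.d.f. of $AX'$, so that $F(y)=EF_O(y-AO)$. For lattice points $y,y'\ge Aq$, both $y-AO$ and $y'-AO$ are nonnegative. Theorem 2.1 and (6) give

$$F_O(y'-AO)\le F_O(y-AO)\left(1+g_O^T(y'-y)\right),$$

where $g_O$ does not depend on $y'$. (If no $X'_k$ remains, take $g_O=0$.) Taking expectations,

$$F(y')\le F(y)+\gamma(y)^T(y'-y),\tag{14}$$

where $\gamma(y)\ge0$ has component sum at most $1/3$. Define

$$\hat F(u)=\inf\left\{F(y)+\gamma(y)^T(u-y):\ y\in\mathbf Z^m,\ y\ge Aq\right\}.$$

This function is concave and nondecreasing. By (14) it agrees with $F$ at the stated points. It is finite because the slopes are bounded. □

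### 3.2 The feasible set and the convex hull of the PLEP's

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let*

$$p>p_0=\max_j\mathbf P\bigl(\xi_j<(Aq)_j\bigr).\tag{15}$$

*Then:*

*(a) a lattice point $y$ satisfies $F(y)\ge p$ if and only if it dominates a convex combination of PLEP's;*

*(b) problem (1) is equivalent to the mixed integer convex problem*

$$\begin{array}{rl}\min&c^Tx\\ \text{subject to}&Tx\ge y\ge Aq\\&\hat F(y)\ge p\\&x\in\mathcal D,\quad y\in\mathbf Z^m.\end{array}\tag{16}$$

*Proof.* By (15), $F(y)\ge p$ implies $y\ge Aq$. So the feasible lattice points are exactly the lattice points of $\{u\ge Aq:\hat F(u)\ge p\}$. This set is convex and upward closed, and each of its lattice points dominates a PLEP. This proves (a). Part (b) follows because $\mathbf P(Tx\ge\xi)=F(\lfloor Tx\rfloor)$. □

### 3.3 Poisson, binomial and geometric random variables

**Theorem 3.2.** *Let each of the independent variables $X_k$ be Poisson, binomial or geometric, with arbitrary parameters. Let $A$ have at most $s$ ones in each row. Then $\mu$ and $q$ can be chosen so that Corollary 3.1 applies whenever*

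$$1-p<(144\,n\ln6n)^{-s}.$$

*Proof.* Consider one variable $X$, which we may assume nonconstant. From the start of its support on, $w(t+1)=r(t)w(t)$. The ratio $r(t)$ is a multiple of $1/(t+1)$, a multiple of $(N-t)_+/(t+1)$, or a constant, according to the three cases. In each case $\theta=1-r$ is concave and nondecreasing.

Let $\mu$ be the smallest mode, so $\theta(\mu)\ge0$. We have

$$\mathbf P(X\ge\mu)\ge1/4.\tag{17}$$

In the geometric case this probability is 1. In the other two, $\mu\le\lfloor EX\rfloor+1$ and $\mathbf P(X\ge\lfloor EX\rfloor)\ge1/2$; see [6], from which the Poisson case follows by a limit. Since $w(\mu-1)\le w(\mu)$, (17) follows.

Put $\eta=1/(6n)$ and let $q\ge\mu$ be the least integer with $\varepsilon(X;\mu,q)\le\eta$. Write $L=q-\mu$, $R=\mathbf P(X\ge q)$ and $x=R/\mathbf P(X\ge\mu)$. We show that

$$\eta<2x\ln(e/x).\tag{18}$$

For $L=0$ we have $x=1$. For $L\ge1$, minimality of $q$ gives

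$$\eta\,\mathbf P(X\ge\mu)<R+(L-1)w(q),\tag{19}$$

which settles $L=1$.

Let $L\ge2$ and $\theta_*=\theta(q-1)$. By concavity, $\theta(t)$ is at least $\theta_*(t-\mu)/(L-1)$ for $\mu\le t\le q-1$, and at most this value for $t\ge q-1$. In particular $\theta_*>0$. Since $r(t)\le1-\theta_*$ for $t\ge q$, we have $E(X-q+1\mid X\ge q)\le1/\theta_*$. Therefore

$$(L-1)w(q)=(L-1)\sum_{t\ge q}\theta(t)w(t)\le\theta_*\sum_{t\ge q}(t-\mu)w(t)\le R\bigl((L-1)\theta_*+1\bigr).$$

Logconcavity also gives

$$x\le\frac{w(q)}{w(\mu)}\le\exp\Bigl(-\sum_{t=\mu}^{q-1}\theta(t)\Bigr)\le e^{-L\theta_*/2}.$$

Substituting these two estimates in (19) proves (18).

The right side of (18) increases on $(0,1]$. Put $\ell=\ln6n\ge\ln6$. Since $1+\ln6\ell\le2\ell$, that right side is at most $\eta$ at $x=\eta/(6\ell)$. Hence $x>\eta/(6\ell)$, and (17) gives $R>(144\,n\ln6n)^{-1}$.

With these choices for all $k$, (13) holds, and

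$$\mathbf P\bigl(\xi_j\ge(Aq)_j\bigr)\ge\prod_{k:\,a_{jk}=1}\mathbf P(X_k\ge q_k)\ge(144\,n\ln6n)^{-s}.\qquad\square$$

### 3.4 Necessity of an exponential threshold

**Theorem 3.3.** *In each of the following cases there are a matrix $A$ with $s$ ones per row and a level $p$ in the stated range for which two feasible lattice points have an infeasible lattice midpoint:*

*(a) $s\ge20$, suitable Poisson variables, and $1-p<2e^{-s/14}$;*

*(b) $s=3k$ with $k$ large, $n=10k$ symmetric 0–1 variables, and $1-p<2e^{-n/100}$.*

*Proof.* Take two independent blocks, each of $M\ge s$ identically distributed variables. The rows of $A$ are all sums of $s$ variables from one block. Let $N$ be the total of a block, and let $f(t)$ be the probability that all its row sums are at most $t$. For $t<s$ we have $f(t)=\mathbf P(N\le t)$.

Consider vectors $y$ that are constant on the rows of each block. The pairs of values $(s,s-2)$ and $(s-2,s)$ both give probability $p=f(s)f(s-2)$. Their midpoint gives $(1-R)^2$, where $R=\mathbf P(N\ge s)$. It suffices to obtain $p>(1-R)^2$, since then also $1-p<2R$. This holds if $f(s)$ is close enough to 1 and

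$$R(1-R)>\mathbf P(N=s-1).\tag{20}$$

(a) Let $N$ have mean $2s/3$. The Chernoff bound gives $R\le e^{-s/14}<1/4$. Also

$$\frac R{\mathbf P(N=s-1)}\ge\frac23+\frac49\cdot\frac s{s+1}+\frac8{27}\cdot\frac{s^2}{(s+1)(s+2)}>\frac43 .$$

So (20) holds. As $M\to\infty$, the probability that some variable exceeds 1 tends to 0, and hence $f(s)\to1$.

(b) Take $M=5k$. Then $f(s)=1$, and $R\le e^{-k/10}$ by Hoeffding's inequality. The ratio $R/\mathbf P(N=s-1)$ tends to $\sum_{i\ge1}(2/3)^i=2$, so (20) holds for large $k$. □

Thus, for $n$ variables of the three types, the best bound on $1-p$ that works for all matrices and parameters lies between $e^{-O(n\ln n)}$ and $e^{-\Omega(n)}$.

## 4 The case of tree networks

Consider a power system whose graph is a rooted tree. Node $v$ has demand $X_v$ and generating capacity $x_v$. The line to its parent has capacity $y_v\ge0$, with $y_v=0$ at the root. The least net inflow needed by the subtree at $v$ is

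$$D_v=X_v-x_v+\sum_{c\text{ child of }v}\max(D_c,-y_c).\tag{21}$$

All demands can be met if and only if $D_v\le y_v$ for every $v$. Let $\Pi(z)$ be the probability of this event, where $z=(x,y)$.

We write $H$ for Shannon entropy. The next lemma is a weighted form, for several variables, of the entropy inequality that Gozlan, Roberto, Samson and Tetali [4] used to prove the discrete Prékopa–Leindler inequality of Klartag and Lehec [7]. The coupling in the subsequent theorem is Knothe's [8]. Speyer [16] has a related result for marginals of $L$-convex sets.

**Lemma 4.1.** *Let $Q_1,\dots,Q_l$ be bounded, nondecreasing, integer valued functions on $(0,1)$. Let $\bar Q=\sum_i\alpha_iQ_i$ be a convex combination, and let $V$ be uniform on $(0,1)$. Then*

$$\int_0^1H\bigl(\lfloor\bar Q(V)+u\rfloor\bigr)\,du\ge\sum_i\alpha_iH\bigl(Q_i(V)\bigr).$$

*Proof.* For a function $Q$ of this kind, let $J_Q(t)$ be the measure of $\{v\in(0,1-t):Q(v+t)=Q(v)\}$. Then $J_Q(t)=\sum_k(\mathbf P(Q(V)=k)-t)_+$. From $-x\ln x=\int_0^1\min(x,t)\,dt/t-x$ we get

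$$H(Q(V))=\int_0^1\frac{1-J_Q(t)}t\,dt-1 .$$

Fix $v,t$ and put $k_i=Q_i(v+t)-Q_i(v)\in\mathbf Z_+$. The set of $u\in(0,1)$ with $\lfloor\bar Q(v+t)+u\rfloor=\lfloor\bar Q(v)+u\rfloor$ has measure

$$\Bigl(1-\sum_i\alpha_ik_i\Bigr)_+\le\sum_i\alpha_i\mathbf 1_{\{k_i=0\}}.$$

Integrating in $v$ and using the entropy formula proves the lemma. □

**Theorem 4.1.** *Let the demands in a tree network be independent, integer valued and logconcave. If $z^1,\dots,z^l$ and their convex combination $z=\sum_i\alpha_iz^i$ are integer capacity vectors, then*

$$\Pi(z)\ge\prod_i\Pi(z^i)^{\alpha_i}.$$

*Consequently $\Pi$ has a logconcave extension.*

*Proof.* By truncation and a limit we may assume finite supports. We may also assume that every $\Pi(z^i)$ is positive. Let $w=\prod_vw_v$ be the probability function of $X$. If a random vector $Y$ takes only values feasible for $z$, Jensen's inequality gives

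$$\ln\Pi(z)\ge H(Y)+E\ln w(Y).\tag{22}$$

Equality holds when $Y$ is $X$ conditioned on feasibility.

Order the nodes by depth first search, with parents before children. Let $X^i$ be $X$ conditioned on feasibility for $z^i$. Generate all the $X^i$ from the same independent uniform variables $V_v$, taking $X^i_v$ to be the $V_v$-quantile of its distribution given the earlier components. Put $\bar X=\sum_i\alpha_iX^i$. The expression (21) is convex in $(X,z)$, so the values $\bar D_v$ computed from $(\bar X,z)$ satisfy $\bar D_v\le y_v$.

We now round $\bar X$. Let $u$ be a further independent uniform variable, and put $u_{\rm root}=u$. For the successive children $c_1,c_2,\dots$ of $v$, put

$$u_{c_j}=u_v+\bar X_v-x_v+\sum_{i<j}\max(\bar D_{c_i},-y_{c_i}).$$

Define $Y_v=\lfloor u_v+\bar X_v\rfloor-\lfloor u_v\rfloor$. We claim that the values (21) computed from $(Y,z)$ are

$$D_v=\lfloor u_v+\bar D_v\rfloor-\lfloor u_v\rfloor .$$

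Indeed, if this holds for a child $c$, then $\max(D_c,-y_c)=\lfloor u_c+\max(\bar D_c,-y_c)\rfloor-\lfloor u_c\rfloor$. The sum in (21) then telescopes, and the claim follows by induction from the leaves. Since $y_v$ is an integer, $D_v\le y_v$. So $Y$ is feasible for $z$.

The difference $u_v-u$ depends only on the variables $V_{<v}$ of earlier nodes. Given all the $V$'s, the fractional part $\{u_v\}$ is therefore uniform, and $Y_v=\lfloor\bar X_v+\{u_v\}\rfloor$. The chain rule and Lemma 4.1 give

$$H(Y)\ge\sum_vH(Y_v\mid u,V_{<v})\ge\sum_v\sum_i\alpha_iH(X^i_v\mid X^i_{<v})=\sum_i\alpha_iH(X^i).$$

Given the $V$'s, the mean of $\ln w_v(Y_v)$ is the value at $\bar X_v$ of the piecewise linear interpolant of $\ln w_v$. This interpolant is concave, so $E\ln w(Y)\ge\sum_i\alpha_iE\ln w(X^i)$. Now (22) proves the inequality. The exponential of the concave envelope of $\ln\Pi$ is the required extension. □

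## 5 Numerical examples

### 5.1 A trivariate Poisson distribution

Let $\xi=(X_1+X_2,\ X_1+X_3,\ X_2+X_3)$, where the $X_k$ are Poisson with mean $\lambda$. At $(0,0,0)$, $(1,1,1)$ and $(2,2,2)$ the function $e^{3\lambda}F$ takes the values

$$1,\qquad1+3\lambda,\qquad1+3\lambda+\tfrac92\lambda^2+\lambda^3 .$$

For $\lambda=6$ these are 1, 19 and 397. Since $19^2<397$, $F$ has no logconcave extension on the whole lattice. By Theorem 3.1 it has a concave extension on $y\ge(24,25,25)$. Table 1 gives the orthant and the level (15) for three means.

| $\lambda$ | $\mu_k$ | $q$ | left side of (13) | $Aq$ | $p_0$ |
|---|---|---|---|---|---|
| 0.5 | 0 | (2, 2, 2) | 0.119 | (4, 4, 4) | 0.9810 |
| 1 | 0 | (3, 3, 4) | 0.146 | (6, 7, 7) | 0.9955 |
| 6 | 4 | (12, 12, 13) | 0.147 | (24, 25, 25) | 0.9993 |

Table 1. Orthants of concavity and probability thresholds (rounded).

### 5.2 A power system with four nodes

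The network design example of [10] is a star whose demands are binomial with 45, 15, 25 and 30 trials. Its eleven feasibility inequalities form a matrix that is not totally unimodular: the rows 1100, 1010, 1001 and 1111 have determinant $\pm2$.

Take success probability $1/2$, $\mu=(23,6,13,15)$ and $q=(31,12,18,22)$. The terms of (13) are approximately 0.040, 0.027, 0.067 and 0.028, with sum below $1/6$. Theorem 3.1 therefore applies to these demands with any network topology. The resulting $1-p_0$ is about $10^{-6}$, so Corollary 3.1 does not reach the levels 0.85 to 0.95 used in [10].

The star is a tree, however, and Theorem 4.1 covers all those levels. With integer capacities, the design problem is exactly a convex integer problem, without the product lower bound.

## 6 Conclusion

For arbitrary partial sums of independent logconcave integer variables, the joint c.d.f. has a concave extension on the orthant $y\ge Aq$ determined by (13). Above the level (15), the convex hull of the PLEP's contains no infeasible lattice point. For Poisson, binomial and geometric variables this level can be bounded independently of the parameters. In terms of $n$, the logarithm of the bound on $1-p$ is optimal up to a factor $O(\ln n)$. For tree networks the reliability has a logconcave extension in the capacities at all levels.

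We have not shown that the extensions can be chosen smooth or evaluated in polynomial time. Nor have we decided whether the threshold of Theorem 3.2 can be made to depend on $s$ alone.
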